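# A SHORT CONVERGENCE PROOF FOR HYBRID METHODS FOR MULTIPLE-SETS SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short proof of strong convergence for the simultaneous and the cyclic hybrid methods of Cheng, Srivastava and Yuan for a consistent multiple-sets split feasibility problem in Hilbert spaces. Their cyclic theorem is obtained under its original hypotheses. Their simultaneous theorem is false as printed, because it allows a weight to tend to zero. We prove it for all weights bounded away from zero, and we show that every other weight sequence it allows admits a counterexample.

**Keywords.** Multiple-sets split feasibility problem; Viscosity approximation; Intermittent control; Variational inequality; Strong convergence.

**2020 Mathematics Subject Classification.** 47H09, 47J20, 47J25.

## 1. INTRODUCTION

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex. The split feasibility problem of Censor and Elfving [1] asks for a point $x\in C$ with $Ax\in Q$. Byrne's CQ algorithm [2] approaches it by iterating the operator $P_C(I-\xi A^*(I-P_Q)A)$. In the multiple-sets version [3], one seeks a point of
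$$\Gamma=\{x\in H_1:\ x\in C_i \text{ and } Ax\in Q_i \text{ for } 1\le i\le N\}, \tag{1.1}$$
where all $C_i\subseteq H_1$ and $Q_i\subseteq H_2$ are closed and convex. Each pair of sets has its own CQ operator
$$S_i=P_{C_i}\big(I-\xi_iA^*(I-P_{Q_i})A\big). \tag{1.2}$$
Wang and Xu [4] obtained weak convergence by applying such operators cyclically.

In 2019, Cheng, Srivastava and Yuan [5] added a viscosity step of Marino–Xu type [6] to obtain convergence in norm. Both of their methods have the form
$$y_n=\sum_{i=1}^N\mu_{n,i}S_ix_n,\qquad x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\eta B)y_n, \tag{1.3}$$
where $f$ is Lipschitzian, $B$ is strongly positive, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. In the simultaneous method [5, Theorem 3.1], the weights satisfy
$$\mu_{n,i}>0,\qquad \sum_{i=1}^N\mu_{n,i}=1,\qquad \sum_n\sum_{i=1}^N|\mu_{n+1,i}-\mu_{n,i}|<\infty. \tag{1.4}$$
In the cyclic method [5, Theorem 3.2], $y_n=S_{[n]}x_n$, where $[n]\in\{1,\dots,N\}$ is congruent to $n$ modulo $N$.

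The two theorems are proved separately in [5]. The first proof goes through $\|x_{n+1}-x_n\|\to0$ and uses two conditions missing from the statement: $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$, and $\lim_n\mu_{n,i}>0$ for every $i$. We shall see that the former is unnecessary and the latter cannot be dropped. The second proof distinguishes two cases and combines the lemmas of Maingé [7] and Xu [8].

Shorter arguments are known for related methods. Saejung and Yotkaew [9] packaged the two cases into a lemma on real sequences. One can also keep the residual of the $n$th step in Xu's recursion and divide it by $\alpha_n$; a recent version is due to Sulaver [10, Lemma 2.2]. As stated, these lemmas control the residual of a single step. This suits the simultaneous method, whereas the cyclic method needs $N$ consecutive steps.

For cyclic iterations, Bauschke's classical argument [11] assumes $\sum_n|\alpha_{n+N}-\alpha_n|<\infty$. Cegielski and Zalas [12] and Gibali, Reich and Zalas [13, Theorem 2.17] avoid such assumptions by summing residuals over consecutive steps, under a condition which makes the distance to the feasible set small when that sum is small. The application to split problems in [14, Theorem 3.1] accordingly assumes bounded regularity of the sets and a closed range of $A$. See also [15] for related results on the hybrid steepest descent method.

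Our purpose is to treat both methods by a single elementary argument. We follow a subsequence along which the distance from $x_n$ to the expected limit tends to its *upper limit*. In the limit, that distance cannot have dropped during any fixed number of preceding steps, so the residuals of all those steps vanish together. Lemma 2.1 selects such a subsequence on which the variational inequality also forces the upper limit to be zero. Looking backwards from an upper limit is an old device, used in the renewal theorem of Erdős, Feller and Pollard [16] and in Suzuki's lemma [17]. The contribution here is its combination with Lemma 2.1. The resulting proof needs no prior asymptotic regularity, no monotone and nonmonotone cases, no comparison of residuals with $\alpha_n$, no calculus of averaged mappings and no demiclosedness principle.

Section 2 proves two short lemmas. Section 3 contains the convergence theorem, its two special cases and the counterexample.

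## 2. PRELIMINARIES

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $s^+=\max\{s,0\}$. If $C$ is nonempty, closed and convex, then $P_Cx$ is the unique point of $C$ such that
$$\langle x-P_Cx,\ p-P_Cx\rangle\le0,\quad\forall p\in C. \tag{2.1}$$
Consequently $P_C$ is nonexpansive and
$$\|P_Cx-p\|^2\le\|x-p\|^2-\|x-P_Cx\|^2,\quad\forall p\in C. \tag{2.2}$$
Beyond this, we use only Banach's contraction principle and three textbook facts: bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and bounded linear operators preserve weak convergence.

The first lemma refines Xu's lemma [8] by finding indices at which two sequences are large *at the same time*. The truncation in its proof is standard; compare [10, Lemma 2.2].

**Lemma 2.1.** *Let $\{a_n\}$ and $\{b_n\}$ be bounded real sequences such that*
$$a_{n+1}\le(1-t_n)a_n+t_nb_{n+1},$$
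*where $t_n\in[0,1]$ and $\sum_nt_n=\infty$. Put $L=\limsup_na_n$. Then there are indices $n_1<n_2<\cdots$ with $a_{n_k}\to L$ and $\liminf_kb_{n_k}\ge L$.*

*Proof.* It suffices to show that, for each $\lambda<L$, we have $\min\{a_n,b_n\}>\lambda$ infinitely often. If not, then for all large $n$ we have $a_{n+1}\le\lambda$ or $b_{n+1}\le\lambda$, and either inequality gives
$$(a_{n+1}-\lambda)^+\le(1-t_n)(a_n-\lambda)^+.$$
As $1-t_n\le e^{-t_n}$, it follows that $(a_n-\lambda)^+\to0$, contrary to $\lambda<L$. □

The second lemma is the familiar estimate for one CQ step.

**Lemma 2.2.** *Let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed and convex, let $p\in C$ with $Ap\in Q$, and let $S=P_C(I-\xi A^*(I-P_Q)A)$, where $0<\xi<2/\|A\|^2$. Then there is $c>0$ such that*
$$\|Sx-p\|^2\le\|x-p\|^2-c\big(\|Sx-x\|^2+\|Ax-P_QAx\|^2\big),\quad\forall x\in H_1.$$

*Proof.* Put $w=Ax-P_QAx$ and $z=x-\xi A^*w$. By (2.1), $\langle w,Ax-Ap\rangle\ge\|w\|^2$. Using (2.2) and expanding $\|z-p\|^2$, we get
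$$\|Sx-p\|^2\le\|z-p\|^2-\|Sx-z\|^2\le\|x-p\|^2-\xi(2-\xi\|A\|^2)\|w\|^2-\|Sx-z\|^2.$$
Since $\|Sx-x\|^2\le2\|Sx-z\|^2+2\xi^2\|A\|^2\|w\|^2$, every sufficiently small $c>0$ works. □

## 3. MAIN RESULTS

We work in the setting of [5]. The closed convex set $\Gamma$ in (1.1) is nonempty. The mapping $f:H_1\to H_1$ is $\rho$-Lipschitzian with $\rho\ge0$. The operator $B:H_1\to H_1$ is bounded and linear, not necessarily self-adjoint, and $\langle Bx,x\rangle\ge\delta\|x\|^2$ for all $x$, where $\delta>0$. We take $\eta>0$ and $\gamma\ge0$, as is implicit in [5], and assume:

(i) $\eta\delta>\gamma\rho$;

(ii) $0<\xi_i<2/\|A\|^2$ for $1\le i\le N$;

(iii) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

Put $F=\eta B-\gamma f$ and $\kappa=(\eta\delta-\gamma\rho)/2>0$. The usual contraction argument identifies the limit.

**Lemma 3.1.** *For all sufficiently small $\alpha>0$,*
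$$\|I-\alpha\eta B\|+\alpha\gamma\rho\le1-\kappa\alpha. \tag{3.1}$$
*Moreover, exactly one point $x^*\in\Gamma$ satisfies*
$$\langle Fx^*,x^*-x\rangle\le0,\quad\forall x\in\Gamma, \tag{3.2}$$
*and it is characterized by $x^*=P_\Gamma(I-\eta B+\gamma f)x^*$.*

*Proof.* For a unit vector $u$,
$$\|u-\alpha\eta Bu\|\le\tfrac12\big(1+\|u-\alpha\eta Bu\|^2\big)\le1-\alpha\eta\delta+\tfrac12\alpha^2\eta^2\|B\|^2,$$
which gives (3.1) for small $\alpha$. By (2.1), for every $\alpha>0$, and in particular for $\alpha=1$, the solutions of (3.2) are the fixed points of $P_\Gamma(I-\alpha F)$. For small $\alpha$, this mapping is a contraction by (3.1). □

**Theorem 3.1.** *In the above setting, with (i)–(iii), let the weights $\mu_{n,i}\ge0$ satisfy $\sum_{i=1}^N\mu_{n,i}=1$ and*

(iv) *there are an integer $m\ge1$ and a number $\mu>0$ such that $\max_{n-m\le l<n}\mu_{l,i}\ge\mu$ for every $i$ and all large $n$.*

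*Then, for every $x_1\in H_1$, the sequence $\{x_n\}$ generated by (1.3) converges strongly to the solution $x^*$ of (3.2).*

*Proof.* After discarding finitely many terms, we may assume that (3.1) holds for every $\alpha=\alpha_n$. Then $t_n=\kappa\alpha_n\in(0,1]$. Put
$$v=-\kappa^{-1}Fx^*,\qquad a_n=\|x_n-x^*\|^2,\qquad d_n=\sum_{i=1}^N\mu_{n,i}\big(\|S_ix_n-x_n\|^2+\|Ax_n-P_{Q_i}Ax_n\|^2\big).$$
By Lemma 2.2 and the convexity of $\|\cdot\|^2$, there is $c>0$ such that, for all $n$,
$$\|y_n-x^*\|^2\le a_n-cd_n,\qquad\|y_n-x_n\|^2\le d_n. \tag{3.3}$$

Step 1. The sequence $\{x_n\}$ is bounded and has a weak cluster point $q$ with $\limsup_na_n\le2\langle v,q-x^*\rangle$.

From (1.3),
$$x_{n+1}-x^*-t_nv=(I-\alpha_n\eta B)(y_n-x^*)+\alpha_n\gamma\big(f(x_n)-f(x^*)\big),$$
so (3.1) and (3.3) give
$$\|x_{n+1}-x^*-t_nv\|\le(1-t_n)\|x_n-x^*\|. \tag{3.4}$$
Hence $\|x_{n+1}-x^*\|\le\max\{\|x_n-x^*\|,\|v\|\}$, and $\{x_n\}$ is bounded. Squaring (3.4), dropping $t_n^2\|v\|^2$ and using $(1-t_n)^2\le1-t_n$, we obtain
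$$a_{n+1}\le(1-t_n)a_n+2t_n\langle v,x_{n+1}-x^*\rangle.$$
Let $L=\limsup_na_n$. Apply Lemma 2.1 with $b_n=2\langle v,x_n-x^*\rangle$, and pass to a weakly convergent subsequence. This gives indices $n_k$ and a point $q$ with
$$a_{n_k}\to L,\qquad x_{n_k}\rightharpoonup q,\qquad L\le2\langle v,q-x^*\rangle. \tag{3.5}$$

Step 2. The point $q$ lies in $\Gamma$.

The sequences $\{y_n\}$ and $\{f(x_n)\}$ are bounded, so $x_{n+1}-y_n=\alpha_n(\gamma f(x_n)-\eta By_n)\to0$. Thus (3.3) yields
$$cd_n\le a_n-a_{n+1}+o(1),\qquad\|x_{n+1}-x_n\|\le\sqrt{d_n}+o(1). \tag{3.6}$$
For large $k$, sum the first inequality over $J_k=\{n_k-m,\dots,n_k-1\}$. Since $L$ is the upper limit of the whole sequence $\{a_n\}$,
$$\limsup_{k\to\infty}\ c\sum_{l\in J_k}d_l\le\limsup_{k\to\infty}a_{n_k-m}-\lim_{k\to\infty}a_{n_k}\le L-L=0.$$
The second inequality in (3.6) now gives $\max_{l\in J_k}\|x_l-x_{n_k}\|\to0$.

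Fix $i$, and use (iv) to choose $l_k\in J_k$ with $\mu_{l_k,i}\ge\mu$. Then $x_{l_k}\rightharpoonup q$ and
$$\|S_ix_{l_k}-x_{l_k}\|^2+\|Ax_{l_k}-P_{Q_i}Ax_{l_k}\|^2\le d_{l_k}/\mu\to0.$$
So $q$ is the weak limit of the points $S_ix_{l_k}\in C_i$, and $Aq$ is the weak limit of the points $P_{Q_i}Ax_{l_k}\in Q_i$. Hence $q\in C_i$ and $Aq\in Q_i$ for every $i$, that is, $q\in\Gamma$.

Finally, (3.5) and (3.2) give $L\le2\kappa^{-1}\langle Fx^*,x^*-q\rangle\le0$. Therefore $x_n\to x^*$. □

Both methods of [5] are special cases.

**Corollary 3.1** (Simultaneous method). *In the above setting, with (i)–(iii), let $\mu_{n,i}\ge0$, $\sum_i\mu_{n,i}=1$ and $\liminf_n\mu_{n,i}>0$ for every $i$. Then the sequence generated by (1.3) converges strongly to $x^*$.*

*Proof.* Condition (iv) holds with $m=1$. □

**Corollary 3.2** (Cyclic method; [5, Theorem 3.2]). *In the above setting, with (i)–(iii), the sequence defined by $x_1\in H_1$ and*
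$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\eta B)S_{[n]}x_n$$
*converges strongly to $x^*$.*

*Proof.* Take $\mu_{n,i}=1$ for $i=[n]$ and $\mu_{n,i}=0$ otherwise. Condition (iv) holds with $m=N$ and $\mu=1$. □

It remains to compare Corollary 3.1 with the printed form of [5, Theorem 3.1]. Under (1.4), each limit $\mu_i=\lim_n\mu_{n,i}$ exists, but it may be zero. An example is $N=2$, $\mu_{n,1}=1/(n+1)$, $\mu_{n,2}=n/(n+1)$. The next result shows that the printed theorem then fails, so Corollary 3.1 covers every weight sequence for which that theorem is true.

**Proposition 3.1.** *Fix weights satisfying (1.4). The sequence generated by (1.3) converges to $x^*$ for all choices of the remaining data in the above setting, subject to (i)–(iii), if and only if $\mu_i>0$ for every $i$.*

*Proof.* Sufficiency is contained in Corollary 3.1. Suppose that $\mu_j=0$ for some $j$. Then $N\ge2$, and so $0<\mu_{n,j}<1$. Take
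$$H_1=H_2=\mathbb R,\quad A=B=I,\quad f\equiv1,\quad\rho=0,\quad\gamma=\eta=\delta=\xi_i=1.$$
Let $C_j=\{0\}$, and let all the other sets $C_i$ and all the sets $Q_i$ be $\mathbb R$. Put $\alpha_n=\max\{\mu_{n,j},1/(n+1)\}$ and $x_1=1$. Then (i)–(iii) hold and $\Gamma=\{0\}$. If $x_n\ge\frac12$, then
$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-\mu_{n,j})x_n\ge\alpha_n+\tfrac12(1-\alpha_n)^2\ge\tfrac12.$$
Thus $x_n\ge\frac12$ for all $n$, and $\{x_n\}$ does not converge to $x^*=0$. □

The same scalar recursion is used in [10, Proposition 5.5] to show that a relaxation parameter cannot vanish too quickly relative to $\alpha_n$.

## REFERENCES

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221-239.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441-453.

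[3] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld, The multiple-sets split feasibility problem and its applications for inverse problems, Inverse Probl. 21 (2005), 2071-2084.

[4] F. Wang, H.K. Xu, Cyclic algorithms for split feasibility problems in Hilbert spaces, Nonlinear Anal. 74 (2011), 4105-4111.

[5] Q. Cheng, R. Srivastava, Q. Yuan, Hybrid iterative methods for multiple sets split feasibility problems, Appl. Set-Valued Anal. Optim. 1 (2019), 135-147.

[6] G. Marino, H.K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 318 (2006), 43-52.

[7] P.E. Maingé, A hybrid extragradient-viscosity method for monotone operators and fixed point problems, SIAM J. Control Optim. 47 (2008), 1499-1515.

[8] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240-256.

[9] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012), 742-750.

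[10] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454 (2026).

[11] H.H. Bauschke, The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space, J. Math. Anal. Appl. 202 (1996), 150-159.

[12] A. Cegielski, R. Zalas, Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators, Numer. Funct. Anal. Optim. 34 (2013), 255-283.

[13] A. Gibali, S. Reich, R. Zalas, Outer approximation methods for solving variational inequalities in Hilbert space, Optimization 66 (2017), 417-437.

[14] A. Cegielski, A. Gibali, S. Reich, R. Zalas, Outer approximation methods for solving variational inequalities defined over the solution set of a split convex feasibility problem, arXiv:1908.07398 (2019).

[15] A. Cegielski, Application of quasi-nonexpansive operators to an iterative method for variational inequality, SIAM J. Optim. 25 (2015), 2165-2181.

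[16] P. Erdős, W. Feller, H. Pollard, A property of power series with positive coefficients, Bull. Amer. Math. Soc. 55 (1949), 201-204.

[17] T. Suzuki, Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals, J. Math. Anal. Appl. 305 (2005), 227-239.
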